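\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\va}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hS}{\hat{\Sigma}}
\newcommand{\hO}{\hat{\Omega}}
\newcommand{\ve}{\varepsilon}
\newcommand{\proofof}[1]{\medskip\noindent{\large\textbf{Proof of #1}}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{\Large\textbf{A Linear Sample Size Barrier for Graph Recovery by Gaussian Likelihood with Symmetric Monotone Penalties}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The graphical models of several subpopulations can be estimated together by penalizing either the Gaussian likelihood or the nodewise regressions. The regressions are cheaper, and are often regarded as a less accurate approximation. We show that for worst-case exact recovery the ranking is the reverse. We consider a fixed number of subpopulations on $p$ variables, with a common graph of bounded degree, bounded variances and precision entries, and partial correlations of size at least a small $\kappa$ on the edges. The largest covariance eigenvalue is not restricted. For sample sizes between order $\kappa^{-2}\log p$ and order $p/\kappa$, we construct a model of degree five on which the penalized likelihood selects a wrong graph for every penalty that is a symmetric nondecreasing function of the absolute off-diagonal entries. No convexity, concavity, continuity or separability is needed, and the penalty may be chosen with knowledge of the data and the true model. The order $p/\kappa$ is sharp. For the hierarchical penalty of the joint graphical lasso and fixed $\kappa$, the global optimum of the likelihood objective needs exactly order $p^{2}\log p$ samples. With the same penalty, simultaneous neighborhood selection needs order $\log p$.
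\end{abstract}

\section{Introduction}
Statistical networks are often estimated from far fewer observations than variables, and from data that fall into several related subpopulations. Most methods for this task penalize one of two loss functions: the Gaussian likelihood, or the squared error from regressing each variable on the others. The second is easier to compute. In this paper we ask how the choice affects the number of observations needed to find the graph.

Let $X=(X_{1},\ldots,X_{p})^{\intercal}$ have distribution $\mathcal{N}_{p}(0,\Sigma)$, with precision matrix $\Omega=\Sigma^{-1}=(\omega_{ij})$. Its graph has edge set $\cE=\{(i,j):i<j,\ \omega_{ij}\ne0\}$. A pair lies outside $\cE$ exactly when the two variables are independent given the rest. Likelihood methods for finding $\cE$ go back to \citet{dempster}, and \citet{yuanlin} introduced the $\ell_{1}$-penalized version. Neighborhood selection is due to \citet{mb}. For bounded degree and edge strengths bounded away from zero, order $\log p$ observations are necessary \citep{wang}. An exhaustive search over regressions attains this order without any eigenvalue condition \citep{misra}.

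The guarantees for the likelihood are of two kinds. Those with a logarithmic sample size assume bounds on operator norms of $\Sigma$ or of related matrices \citep{ravikumar,fxz,loh}. Others require a sample size at least linear in $p$ \citep{lamfan,foygel,jog}. On the negative side, the $\ell_{1}$ penalty can be inconsistent \citep{meinshausen,heinavaara}, and it behaves poorly on ill-conditioned models in the experiments of \citet{kelner}. These findings concern one penalty, and they leave open whether a better penalty would remove the difficulty. The closest result we know for a whole class of penalties is that of \citet{zwj}, on the prediction error of local optima in linear regression with separable penalties.

For several subpopulations, \citet{guo} combined the likelihood with a hierarchical penalty, giving the joint graphical lasso (JGL), and \citet{danaher} used group and fused penalties. \citet{ml} attached the hierarchical penalty to the regressions and called the result Simultaneous Neighborhood Selection (SNS). In their simulations SNS is much faster than JGL on large graphs and slightly less accurate. They attribute the loss of accuracy to the regression loss being a second-order approximation of the likelihood. Their comparison raises the question of what this approximation costs.

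We answer the question for exact recovery, in the worst case over models with bounded degree, bounded variances and precision entries, and edge strengths at least a small $\kappa$. The number of subpopulations is fixed. First, no symmetric monotone penalty allows the likelihood to recover the graph when $\kappa^{-2}\log p\lesssim n\lesssim p/\kappa$. This class contains the lasso, bridge, SCAD, MCP, group and hierarchical penalties and the usual information criteria. A single event of high probability defeats all of them, so oracle tuning does not help. Second, the barrier is sharp, since counting edges succeeds once $n\gtrsim p/\kappa+\kappa^{-2}\log p$. Third, for fixed $\kappa$ the global optimum of JGL needs order $p^{2}\log p$ observations, while SNS needs order $\log p$.

The barrier comes from an incidental parameter effect of the type found by \citet{ns}. The likelihood fits the noise on each edge, and an exact identity makes many squared errors add up in the fitted covariance of one non-adjacent pair. We arrange the signs so that shrinkage cannot cancel the sum. The model used for this has a large covariance eigenvalue. Our lower bounds therefore do not apply under bounded eigenvalues, and they do not contradict the simulations of \citet{ml}, whose precision matrices are diagonally dominant.

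The paper proceeds as follows. In section 2 we define the models and the estimators. In section 3 we construct the difficult model and state its main property. In section 4 we give the sample size theorems. All proofs are in the Appendix.

\section{Methodology}
\subsection{Models}
There are $K\le p$ subpopulations. From the $k$-th we observe $n$ independent copies of $\mathcal{N}_{p}(0,\Sigma^{(k)})$, which form the rows of $\mathbb{X}^{(k)}$. Put $S^{(k)}=\mathbb{X}^{(k)\intercal}\mathbb{X}^{(k)}/n$. Let $\cP(d,\kappa,B)$ be the class of models in which the precision matrices $\Omega^{(1)},\ldots,\Omega^{(K)}$ share an edge set $\cE$ of maximum degree at most $d$, and
\begin{align*}
|\omega_{ij}^{(k)}|\ge\kappa\big(\omega_{ii}^{(k)}\omega_{jj}^{(k)}\big)^{1/2}\ \text{ for }(i,j)\in\cE,\qquad
\Sigma_{jj}^{(k)}\le B,\quad\omega_{jj}^{(k)}\le B\ \text{ for all }j,k.
\end{align*}
An estimate \emph{misclassifies} a pair if, in some subpopulation, it is nonzero at a pair outside $\cE$ or zero at a pair in $\cE$. It \emph{recovers the graph} if it misclassifies no pair.

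We write $\|\cdot\|_{\infty}$, $\|\cdot\|_{F}$ and $\|\cdot\|_{\mathrm{op}}$ for the entrywise maximum, Frobenius and operator norms, and $\langle A,A'\rangle=\tr(AA')$. The letters $c,C$ denote positive constants that may change from line to line. By Bernstein's inequality there is a $C_{B}$, depending only on $B$, such that for $n\ge C\log p$ and each $k$,
\begin{align}\label{eps}
P\big(\|S^{(k)}-\Sigma^{(k)}\|_{\infty}\le\ve\big)\ge1-p^{-3},\qquad\text{where }\ \ve=C_{B}\Big(\frac{\log p}{n}\Big)^{1/2}.
\end{align}

\subsection{Penalized Likelihood}
Let $L_{k}(\Omega)=\tr(S^{(k)}\Omega)-\log\det\Omega$. A penalized likelihood estimator minimizes
\begin{align}\label{lik}
\sum_{k=1}^{K}L_{k}(\Omega^{(k)})+R(\Omega^{(1)},\ldots,\Omega^{(K)})
\end{align}
over positive definite matrices. A minimizer always means a global minimizer at which \eqref{lik} is finite. The penalty $R$ takes values in $(-\infty,\infty]$. We call it \emph{symmetric monotone} if it depends only on the vectors $(|\omega_{ij}^{(1)}|,\ldots,|\omega_{ij}^{(K)}|)$, $i<j$, and has two properties:
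\begin{itemize}
\item[(M)] it is nondecreasing in each $|\omega_{ij}^{(k)}|$;
\item[(S)] it is unchanged when the vectors of two pairs are exchanged.
\end{itemize}
Examples are all sums $\sum_{i<j}\varphi(|\omega_{ij}^{(1)}|,\ldots,|\omega_{ij}^{(K)}|)$ with $\varphi$ nondecreasing, sorted $\ell_{1}$ norms, and upper bounds on the number of edges or on the off-diagonal $\ell_{1}$ norm. Exhaustive minimization of AIC, BIC or extended BIC is a special case. So is JGL, for which $\lambda>0$ and
\begin{align}\label{jgl}
R=\lambda\sum_{i\ne j}\Big(\sum_{k=1}^{K}|\omega_{ij}^{(k)}|\Big)^{1/2}.
\end{align}
The class does not contain fused penalties, penalties on the diagonal, the spectrum or the degrees, or pair-specific weights taken from a pilot estimate. Such weights could simply impose the pilot's graph. We judge an estimate by its own zero pattern, without later thresholding.

\subsection{Simultaneous Neighborhood Selection}
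The objective function of \citet{ml} is
\begin{align}\label{sns}
\frac{1}{2n}\sum_{k=1}^{K}\|\mathbb{X}^{(k)}(I-\Theta^{(k)})\|_{F}^{2}+\lambda\sum_{l\ne j}\Big(\sum_{k=1}^{K}|\theta_{lj}^{(k)}|\Big)^{1/2},
\end{align}
where each $\Theta^{(k)}=(\theta^{(k)}_{lj})$ has zero diagonal. Its \emph{one-step version} uses the local linear approximation of \citet{zouli}. One first computes the nodewise lasso estimates $\tilde\theta_{lj}^{(k)}$, here with the same $\lambda$. One then replaces the penalty in \eqref{sns} by $\lambda\sum_{k}\sum_{l\ne j}\tau_{lj}|\theta_{lj}^{(k)}|$, where $\tau_{lj}=\frac12(\sum_{k}|\tilde\theta_{lj}^{(k)}|)^{-1/2}$. An infinite weight forces a zero. Both stages are convex.

\section{Construction}\label{construction}
The lower bounds rest on one Gaussian model, which we call a \emph{block}. Let $t$ be a large odd integer. Let $F$ be a 3-regular graph on $t+5$ vertices whose Laplacian has spectral gap bounded below by an absolute constant. Such graphs exist for every large even number of vertices \citep{friedman}. Label two non-adjacent vertices $0$ and $1$. Let $J$ be the set of the $t$ vertices other than $0$, $1$ and the neighbors of $0$. Put $\gamma=(\delta/t)^{1/2}$, where $\delta$ is a small absolute constant fixed in the Appendix.

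The \emph{core} has two variables $a_{i},b_{i}$ for each vertex $i$ of $F$. Its density is proportional to $\exp(-Q/2)$, where
\begin{align*}
Q=\sum_{\{i,l\}\in F}\big[(a_{i}-a_{l})^{2}+(b_{i}-b_{l})^{2}\big]+(a_{1}-b_{1})^{2}+\gamma^{2}\sum_{j\in J}(a_{j}+b_{j})^{2}.
\end{align*}
The remaining variables are $y_{1}=a_{1}+b_{1}+\xi_{1}$ and, for $j\in J$,
\begin{align*}
y_{j}&=\gamma(a_{j}-b_{j})+\xi_{j}, & a_{j}'&=a_{j}+y_{j}+\xi_{j1}, & b_{j}'&=b_{j}-y_{j}+\xi_{j2},\\
y_{j}'&=y_{j}+\xi_{j3}, & y_{j}''&=y_{j}'+\xi_{j4}. &&
\end{align*}
All the $\xi$'s are standard Gaussian, independent of each other and of the core.

The block has $7t+11$ variables. Every product $a_{j}b_{j}$ cancels in the exponent of the joint density, so no $a_{i}$ is adjacent to any $b_{l}$. The edges are those of the two copies of $F$, the pairs $y_{j}a_{j}$ and $y_{j}b_{j}$ for $j\in J\cup\{1\}$, and the pairs
\begin{align*}
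a_{j}'a_{j},\quad a_{j}'y_{j},\quad b_{j}'b_{j},\quad b_{j}'y_{j},\quad y_{j}y_{j}',\quad y_{j}'y_{j}''\qquad(j\in J).
\end{align*}
The maximum degree is five. The precision matrix has diagonal entries at most $5$ and edge entries of size at least $1/2$. Lemma \ref{lem:cov} shows that the variances are at most an absolute constant $B_{0}\ge5$.

Let $\Sigma$ be the covariance matrix of the block, and $S$ its sample covariance matrix from $n$ observations. The next proposition says that a shrunken fit on the true graph cannot be accurate on all the non-adjacent pairs. Here $\ve$ is given by \eqref{eps} with $B=B_{0}$.

\begin{proposition}\label{prop:key}
There are absolute constants $\delta,\theta_{0},C_{0}>0$ with the following property. If $t\ge C_{0}\log p$ and $7t+11\le p$, then the next statement holds with probability at least $1-C_{0}p^{-3}$.

Let $\ve\le\theta\le\theta_{0}$. Let $\hO$ be any positive definite matrix that vanishes on the non-adjacent pairs of the block, and put $\hS=\hO^{-1}$. Suppose that
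\begin{itemize}
\item[(i)] $\hat\omega_{ij}(\hS-S)_{ij}\ge0$ on every edge;
\item[(ii)] $|(\hS-\Sigma)_{ij}|\le\theta$ on the diagonal and on every non-adjacent pair.
\end{itemize}
Then
\begin{align}\label{key}
\frac{t}{n}+\frac{1}{\sqrt t}\sum_{j\in J}\big|(\hS-S)_{y_{j}a_{j}}\big|\le C_{0}\theta.
\end{align}
\end{proposition}

The first term in \eqref{key} is accumulated noise, and it is present for every penalty. The second is accumulated shrinkage, and it is responsible for the larger sample size of JGL.

\section{Asymptotics}
The results are stated for finite $n$ and $p$. We begin with the main theorem.

\begin{theorem}\label{thm:barrier}
There are absolute constants $c,C>0$ such that the following holds. Suppose that $0<\kappa\le c/K$ and
\begin{align*}
\frac{C\log p}{\kappa^{2}}\le n\le\frac{cp}{K\kappa}.
\end{align*}
Then there are a model in $\cP(5,\kappa,B_{0})$, with $K$ identical subpopulations, and an event of probability at least $1-C/p$ with this property. On the event, for every symmetric monotone penalty, every minimizer of \eqref{lik} misclassifies at least $cp/(K\kappa n)\ge1$ pairs.
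\end{theorem}

The event does not depend on $R$, so $R$ may depend on the data and on the true model. The proof gives two extensions. The theorem remains true if each $S^{(k)}$ is replaced by the sample correlation matrix. For $K=1$ and the lasso, SCAD or MCP penalty, it holds for every stationary point.

The next theorem shows that, for fixed $K$, the order $p/\kappa$ cannot be increased. It needs no bound on the variances.

\begin{theorem}\label{thm:l0}
For each $d$ there are $c,C>0$ such that the following holds. Let $R$ equal $c\kappa^{2}$ times the total number of edges of $\Omega^{(1)},\ldots,\Omega^{(K)}$ if each has at most $dp/2$ edges, and $+\infty$ otherwise. If $0<\kappa\le1$ and $n\ge C(p/\kappa+\kappa^{-2}\log p)$, then for every model in $\cP(d,\kappa,\infty)$ the minimizer of \eqref{lik} recovers the graph with probability at least $1-C/p$.
\end{theorem}

We now turn to the hierarchical penalty, first with the likelihood and then with the regression loss.

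\begin{theorem}\label{thm:jgl}
Let $R$ be the JGL penalty \eqref{jgl}.
\begin{enumerate}
\item There are absolute constants $c,C>0$ such that the following holds. Suppose that $0<\kappa\le c/K$ and $C\kappa^{-2}\log p\le n\le cK^{-2}p^{2}\log p$. Then for some model in $\cP(5,\kappa,B_{0})$, with probability at least $1-C/p$, no minimizer of \eqref{lik} for any $\lambda>0$ recovers the graph.
\item For each $(d,\kappa,B,K)$ with $B<\infty$ there are $c,C>0$ such that the following holds. If $\lambda=cp^{-3/2}$ and $n\ge Cp^{2}\log p$, then for every model in $\cP(d,\kappa,B)$, with probability at least $1-C/p$, every minimizer of \eqref{lik} recovers the graph.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sns}
For each $(d,\kappa,B,K)$ with $B<\infty$ there are $\lambda,C>0$ such that the following holds. If $n\ge C\log p$, then for every model in $\cP(d,\kappa,B)$, with probability at least $1-C/p$, every minimizer of \eqref{sns} recovers the graph, and so does the one-step version.
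\end{theorem}

Theorem \ref{thm:sns} uses familiar arguments; compare \citet{clime} and \citet{zhangzhang}. We include it so that the two losses are compared on the same class and with the same penalty.

Finally, some restriction on the form of the penalty is necessary in Theorem \ref{thm:barrier}. This follows from Wald's minimax theorem and an idea of \citet{gribonval}, who wrote posterior means as penalized estimators. The resulting penalty is not meant for computation.

\begin{proposition}\label{prop:exists}
Let $K=1$. For each $(d,\kappa,B)$ with $B<\infty$ there is a $C$ such that the following holds. If $n\ge C\log p$, there is a nonrandom penalty $R$, depending only on $(n,p,d,\kappa,B)$, for which the minimizer of \eqref{lik} recovers the graph with probability at least $1-C/p$ for every model in $\cP(d,\kappa,B)$.
\end{proposition}

\section{Appendix}
We omit the index $k$ when working in one subpopulation. For symmetric $\Delta\succ-I$, put $\Phi(\Delta)=\tr\Delta-\log\det(I+\Delta)$. For any positive definite $\Omega$ with inverse $\Sigma$,
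\begin{align}\label{expand}
L(\Omega+D)-L(\Omega)=\langle D,S-\Sigma\rangle+\Phi(\Sigma^{1/2}D\Sigma^{1/2}).
\end{align}
The function $x-\log(1+x)$ is at least $x^{2}/4$ on $(-1,1]$ and at most $x^{2}$ on $[-1/2,1/2]$. Since $\Phi$ is convex, it follows that
\begin{align}\label{phi}
\Phi(\Delta)\ge\tfrac14\min(\|\Delta\|_{F}^{2},\|\Delta\|_{F}),\qquad\Phi(\Delta)\le\|\Delta\|_{F}^{2}\ \text{ if }\|\Delta\|_{\mathrm{op}}\le\tfrac12.
\end{align}

We first describe the covariances of the core. Put $u_{i}=(a_{i}-b_{i})/\sqrt2$ and $v_{i}=(a_{i}+b_{i})/\sqrt2$.

\begin{lemma}\label{lem:cov}
The vectors $u$ and $v$ are independent. There is an absolute constant $r_{0}$ such that, if $\delta\le1/(4r_{0})$, then for all vertices $i,l$,
\begin{align*}
\tfrac12\le\cov(u_{i},u_{l})\le\tfrac12+r_{0},\qquad\tfrac{1}{4\delta}\le\cov(v_{i},v_{l})\le\tfrac1\delta.
\end{align*}
\end{lemma}
\begin{proof}
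Let $\Lambda$ be the Laplacian of $F$, and let $r_{0}\ge1$ be such that its spectral gap is at least $2/r_{0}$. We have
\begin{align*}
Q=u^{\intercal}\Lambda u+2u_{1}^{2}+v^{\intercal}\Lambda v+2\gamma^{2}\sum_{j\in J}v_{j}^{2},
\end{align*}
which gives independence. Both precision matrices dominate $\Lambda$. Hence $x^{\intercal}u$ and $x^{\intercal}v$ have variance at most $r_{0}$ whenever $\sum_{i}x_{i}=0$ and $\|x\|_{2}^{2}\le2$.

The variable $u_{1}$ has variance $1/2$ and is independent of the differences $u_{i}-u_{1}$. The covariance matrix of these differences is the inverse of a proper principal submatrix of $\Lambda$, and so has nonnegative entries. This proves the first pair of bounds.

Let $\bar v$ be the mean of $v_{j}$ over $J$. The precision matrix of $v$ maps the vector of ones to $2\delta/t$ times the indicator of $J$. Therefore $\cov(v_{i},\bar v)=1/(2\delta)$ for every $i$. It follows that $\cov(v_{i},v_{l})=1/(2\delta)+\cov(v_{i}-\bar v,v_{l}-\bar v)$, and the last term has size at most $r_{0}$.
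\end{proof}

\proofof{Proposition \ref{prop:key}}
\begin{proof}
In this proof $c$ and $C$ do not depend on $\delta$, while the constants in $O(\cdot)$ may. We choose $\delta$ first, then $\theta_{0}$ small and $C_{0}$ large. We may assume $\ve\le\theta_{0}$. A hat denotes a quantity computed under $\mathcal{N}(0,\hS)$.

For $j\in J\cup\{1\}$, let $M_{j}$ be the $2\times2$ matrix of covariances between $(a_{j},b_{j})$ and $(a_{0},b_{0})$, and let $D_{j}=\det M_{j}$. By Lemma \ref{lem:cov}, the singular values of $M_{j}$ are at least $1/2$, and
\begin{align*}
w_{j}:=\delta D_{j}=\delta\,\cov(u_{j},u_{0})\,\cov(v_{j},v_{0})\in[c,C].
\end{align*}
Put $U_{j}=\va(u_{j})\in[1/2,C]$ and $V_{j}=\va(v_{j})\in[1/(4\delta),1/\delta]$.

\emph{Step 1: the event.} For $j\in J$, let $\eta_{j}$ and $\eta_{j}'$ be the sample means of $\xi_{j}u_{j}$ and $\xi_{j}v_{j}$. Given the core observations, the pairs $(\eta_{j},\eta_{j}')$ are independent and centered Gaussian. Their variances are $1/n$ times the sample second moments of $u_{j}$ and $v_{j}$. When the bound in \eqref{eps} holds on the core, these moments are within a factor two of $U_{j}$ and $V_{j}$. By Bernstein's inequality and the Gaussian tail bound, with probability at least $1-C_{0}p^{-3}$ we therefore have $\|S-\Sigma\|_{\infty}\le\ve$ and
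\begin{align}\label{event}
\sum_{j\in J}\max(\eta_{j},0)^{2}\ge\frac{ct}{n},\qquad
\sum_{j\in J}(\eta_{j}^{2}+\delta\eta_{j}'^{\,2})\le\frac{Ct}{n},\qquad
\gamma\sum_{j\in J}\frac{w_{j}\eta_{j}}{U_{j}}=O(\ve).
\end{align}
The rest of the proof is deterministic.

\emph{Step 2: an identity.} Under $\mathcal{N}(0,\hS)$, integrate out $y_{j}'',y_{j}',a_{j}',b_{j}'$ in this order. This creates no new edge. In the resulting distribution, $y_{j}$ given all the other variables has a mean $\hat\alpha_{j}a_{j}+\hat\beta_{j}b_{j}$ and a variance $\hat\sigma_{j}^{2}$. Next integrate out the $y_{j}$. The precision matrix of the core then has a symmetric $(a,a)$ block $A$ and an $(a,b)$ block $-W$. Here $W$ is diagonal, with entry $\hat\alpha_{j}\hat\beta_{j}/\hat\sigma_{j}^{2}$ for $j\in J\cup\{1\}$ and zero otherwise.

Let $(f_{a},f_{b})$ and $(g_{a},g_{b})$ be the columns of the core part of $\hS$ indexed by $a_{0}$ and $b_{0}$. They satisfy $Af_{a}-Wf_{b}=e_{0}$ and $Ag_{a}-Wg_{b}=0$, where $e_{0}$ is the coordinate vector of vertex $0$. Multiply the first equation by $g_{a}^{\intercal}$ and the second by $f_{a}^{\intercal}$, and subtract. The matrix $A$ cancels, and we obtain
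\begin{align}\label{green}
\hS_{a_{0}b_{0}}=\sum_{j\in J\cup\{1\}}\hat D_{j}\,\frac{\hat\alpha_{j}\hat\beta_{j}}{\hat\sigma_{j}^{2}}.
\end{align}
The same identity holds for $\Sigma$, with $\sigma_{j}^{2}=1$, $(\alpha_{1},\beta_{1})=(1,1)$, and $(\alpha_{j},\beta_{j})=(\gamma,-\gamma)$ for $j\in J$.

\emph{Step 3: coefficients and signs.} The set $\{a_{j},b_{j}\}$ separates $y_{j}$ from $a_{0}$ and $b_{0}$. Hence $(\hS_{y_{j}a_{0}},\hS_{y_{j}b_{0}})=(\hat\alpha_{j},\hat\beta_{j})\hat M_{j}$. Only non-adjacent pairs occur in this equation. Also, $\hat\sigma_{j}^{2}$ is $\hS_{y_{j}y_{j}}$ minus the fitted variance of $\hat\alpha_{j}a_{j}+\hat\beta_{j}b_{j}$, and $a_{j},b_{j}$ are not adjacent. Thus (ii) gives
\begin{align}\label{coef}
\hat\alpha_{j}=\alpha_{j}+O(\theta),\quad\hat\beta_{j}=\beta_{j}+O(\theta),\quad\hat\sigma_{j}^{2}=1+O(\theta),\quad\hat D_{j}=D_{j}+O(\theta).
\end{align}

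Let $j\in J$. Under $\hS$, the variable $a_{j}'$ given all the others has a mean $\psi a_{j}+\psi'y_{j}$ and a variance $\varsigma^{2}\le B_{0}+1$. The set $\{a_{j},y_{j}\}$ separates $a_{j}'$ from $a_{0}$ and $y_{j}''$. Neither $a_{0}$ nor $y_{j}''$ is adjacent to any of $a_{j}',a_{j},y_{j}$. The true matrix of covariances between $(a_{j},y_{j})$ and $(a_{0},y_{j}'')$ has diagonal entries at least $1/2$ and off-diagonal entries $O(\gamma)$. Since $t$ is large, the argument for \eqref{coef} gives $\psi,\psi'=1+O(\theta)$. Consequently
\begin{align*}
\hat\omega_{y_{j}a_{j}}=\frac{\psi\psi'}{\varsigma^{2}}-\frac{\hat\alpha_{j}}{\hat\sigma_{j}^{2}}>0.
\end{align*}
In the same way $\hat\omega_{y_{j}b_{j}}<0$. By (i), we get $(\hS-S)_{y_{j}a_{j}}\ge0\ge(\hS-S)_{y_{j}b_{j}}$. Define
\begin{align*}
\mu_{j}=\frac{(\hS-S)_{y_{j}a_{j}}-(\hS-S)_{y_{j}b_{j}}}{\sqrt2},\qquad
\mu_{j}'=\frac{(\hS-S)_{y_{j}a_{j}}+(\hS-S)_{y_{j}b_{j}}}{\sqrt2}.
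\end{align*}
Then $|\mu_{j}'|\le\mu_{j}$ and $|(\hS-S)_{y_{j}a_{j}}|\le\sqrt2\mu_{j}$.

\emph{Step 4: the errors do not cancel.} All sums below are over $J$. Put
\begin{align*}
x_{j}=\eta_{j}+\mu_{j},\qquad G_{j}=\sqrt2\gamma+\frac{x_{j}}{U_{j}},\qquad H_{j}=\frac{\eta_{j}'+\mu_{j}'}{V_{j}}.
\end{align*}
Since $y_{j}=\sqrt2\gamma u_{j}+\xi_{j}$, the fitted covariances of $y_{j}$ with $u_{j}$ and $v_{j}$ are $U_{j}G_{j}+O(\gamma\ve)$ and $V_{j}H_{j}+O(\gamma\ve)$. By (ii), the fitted covariance matrix of $(u_{j},v_{j})$ is $\mathrm{diag}(U_{j},V_{j})+O(\theta)$. The fitted regression coefficients of $y_{j}$ on $(u_{j},v_{j})$ are therefore
\begin{align*}
\Big(\frac{\hat\alpha_{j}-\hat\beta_{j}}{\sqrt2},\frac{\hat\alpha_{j}+\hat\beta_{j}}{\sqrt2}\Big)=(G_{j},H_{j})+O\big(\theta(\gamma+|G_{j}|+|H_{j}|)\big).
\end{align*}
It follows that $-2\hat\alpha_{j}\hat\beta_{j}=G_{j}^{2}-H_{j}^{2}+O(\theta(\gamma^{2}+G_{j}^{2}+H_{j}^{2}))$.

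Subtract from \eqref{green} the same identity for $\Sigma$. The left side and the term $j=1$ change by $O(\theta)$. Using \eqref{coef} and $t\gamma^{2}=\delta$, we get
\begin{align}\label{balance}
\sum w_{j}(G_{j}^{2}-2\gamma^{2}-H_{j}^{2})=O(\theta)\Big(1+\sum(G_{j}^{2}+H_{j}^{2})\Big).
\end{align}
Let $N=\sum x_{j}^{2}$. As $\mu_{j}\ge0$, \eqref{event} gives $N\ge ct/n$. As $|\mu_{j}'|\le\mu_{j}\le|x_{j}|+|\eta_{j}|$, it also gives
\begin{align*}
\sum H_{j}^{2}\le C\delta^{2}\Big(N+\frac{t}{\delta n}\Big)\le C\delta N.
\end{align*}
Moreover, $G_{j}^{2}-2\gamma^{2}=2\sqrt2\gamma(\mu_{j}+\eta_{j})/U_{j}+x_{j}^{2}/U_{j}^{2}$. By the last bound in \eqref{event}, equation \eqref{balance} now implies
\begin{align*}
c\gamma\sum\mu_{j}+(c-C\delta)N\le O(\theta)(1+N).
\end{align*}
Fix $\delta$ so that $C\delta\le c/2$. Then take $\theta_{0}$ so small that the term $O(\theta)N$ can be moved to the left. We obtain $\gamma\sum\mu_{j}+N=O(\theta)$, which implies \eqref{key}.
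\end{proof}

We next show that a penalized likelihood estimator satisfies the conditions of Proposition \ref{prop:key}. A \emph{weak pair} consists of two variables with unit variances and correlation $\kappa$, independent of all other variables. An estimate \emph{finds} the weak pair if it misclassifies no pair that involves either variable.

\begin{lemma}\label{lem:opt}
There are absolute constants $c,C,x_{0}>0$ such that the following holds. Suppose that all variances are at most $B_{0}$, and that $\|S^{(k)}-\Sigma^{(k)}\|_{\infty}\le\kappa\le c$ for all $k$. Let $(\hO^{(k)})$ minimize \eqref{lik} for a symmetric monotone penalty.
\begin{enumerate}
\item In each subpopulation, $\hS_{ii}=S_{ii}$ and $\hat\omega_{ij}(\hS-S)_{ij}\ge0$ for all $i,j$.
\item Let $0\le x\le x_{0}$ and let $e$ be a pair. Adding $x$ or $-x$, with the better sign, to the two entries of $\hO^{(k)}$ at $e$ changes $L_{k}$ by at most $-2x|(\hS^{(k)}-S^{(k)})_{e}|+Cx^{2}$.
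\item If the estimate finds some weak pair, then there is a $k$ such that $|(\hS^{(k)}-S^{(k)})_{e}|\le CK\kappa$ for every pair $e$ on which all $K$ estimates vanish.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The gradient of $L$ at $\hO$ is $S-\hS$. The penalty does not depend on the diagonal. By (M), it does not increase when an off-diagonal entry moves toward zero.

2. Let $D$ be the perturbation. Then $\|\hS^{1/2}D\hS^{1/2}\|_{F}\le2x\max_{i}S_{ii}\le4B_{0}x$. Apply \eqref{expand} and \eqref{phi}.

3. Let $f$ be the weak pair. It indexes a $2\times2$ diagonal block of each $\hO^{(k)}$, in which $\hS_{f}$ and $\hat\omega_{f}$ have opposite signs. Part 1 gives $\hS_{f}(S_{f}-\hS_{f})\ge0$, so $\hS_{f}$ lies between $0$ and $S_{f}$. Since $|S_{f}|\le2\kappa$, inverting the block gives $0<x_{k}:=|\hat\omega_{f}^{(k)}|\le3\kappa$.

In each subpopulation, set the entry at $f$ to zero and put $\pm x_{k}$ at $e$. By (S) the penalty is unchanged. The first operation increases the determinant, so it raises $L_{k}$ by at most $2x_{k}|S_{f}^{(k)}|\le4\kappa x_{k}$. Afterwards the inverse matrix differs from $\hS^{(k)}$ only within the $2\times2$ block, where its diagonal has decreased. The bound of part 2 therefore still applies to the second operation. By optimality,
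\begin{align*}
\sum_{k}x_{k}\big|(\hS^{(k)}-S^{(k)})_{e}\big|\le C\kappa\sum_{k}x_{k}.
\end{align*}
Take the $k$ with the largest $x_{k}$. This choice does not depend on $e$.
\end{proof}

\proofof{Theorem \ref{thm:barrier}}
\begin{proof}
Let $t$ be the smallest odd integer above $C_{1}K\kappa n$, where $C_{1}$ is a large absolute constant, and let $q=\lfloor p/(8t)\rfloor$. For suitable $c$ and $C$, the assumptions give $t\ge C_{0}\log p$, $\ve\le\kappa$, $q\ge1$ and $q/2\ge cp/(K\kappa n)$. Let each subpopulation consist of $q$ blocks, $q$ weak pairs and further standard Gaussian variables, all independent. This model belongs to $\cP(5,\kappa,B_{0})$. Since $qK\le p^{2}$, with probability at least $1-C/p$ the event in \eqref{eps} holds for every $k$ and the statement of Proposition \ref{prop:key} holds for every block and every $k$.

On this event, take any symmetric monotone penalty and any minimizer. If it finds no weak pair, then at least $q$ variables lie in misclassified pairs. Otherwise, let $k$ be given by part 3 of Lemma \ref{lem:opt}. Suppose that no variable of some block lies in a misclassified pair. Then that block indexes a diagonal block of $\hO^{(k)}$. By Lemma \ref{lem:opt}, it satisfies (i) and (ii) with $\theta=C_{2}K\kappa\in[\ve,\theta_{0}]$, where $C_{2}$ does not depend on $C_{1}$. Now \eqref{key} gives $C_{1}\le C_{0}C_{2}$, which is false for large $C_{1}$.

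In both cases at least $q$ variables lie in misclassified pairs. Hence there are at least $q/2$ such pairs.
\end{proof}

We verify the two extensions. With sample correlation matrices, the proof of Lemma \ref{lem:opt} applies in the standardized coordinates. Undoing the scaling preserves part 1 and changes part 3 by a bounded factor. For $K=1$ and the lasso, SCAD or MCP, we have $R=\sum_{i\ne j}\varphi(|\omega_{ij}|)$ with $\varphi'(0+)=\lambda$ and $\varphi'(x)\ge\max(\lambda-x,0)$. A stationary point satisfies part 1, and $|(\hS-S)_{e}|\le\lambda$ wherever $\hat\omega_{e}=0$. If it finds the weak pair $f$, then $\lambda\le|(\hS-S)_{f}|+|\hat\omega_{f}|\le5\kappa$. This is part 3.

For the upper bounds we use whitened coordinates. Let $E=\Sigma^{-1/2}S\Sigma^{-1/2}-I$. We say that a symmetric matrix is supported on an edge set $\mathcal{H}$ if its off-diagonal entries vanish outside $\mathcal{H}$. Let $T_{\mathcal{H}}$ be the space of matrices $\Sigma^{1/2}D\Sigma^{1/2}$ with $D$ supported on $\mathcal{H}$, and let $\Pi_{\mathcal{H}}$ be the orthogonal projection onto it. Let $L_{\mathcal{H}}$ be the minimum of $L$ over matrices supported on $\mathcal{H}$. When $S\succ0$ it is attained at a unique $\Omega_{\mathcal{H}}$, whose inverse agrees with $S$ on $\mathcal{H}$ and on the diagonal.

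We use two standard consequences of Bernstein's inequality and a net argument \citep[Chapters 2 and 4]{vershynin}. First, for a fixed orthogonal projection $\Pi$ of rank $m$ on the symmetric matrices and $m+x\le n$,
\begin{align}\label{conc}
P\big(\|\Pi E\|_{F}^{2}>C(m+x)/n\big)\le2e^{-x}.
\end{align}
Second, if $n\ge Cp$, then $\Sigma/2\preceq S\preceq2\Sigma$ with probability at least $1-2e^{-p}$.

\begin{lemma}\label{lem:local}
Let $\mathcal{H}\supseteq\cE$ and $a=\|\Pi_{\mathcal{H}}E\|_{F}\le1/8$. Then $\Delta_{\mathcal{H}}=\Sigma^{1/2}(\Omega_{\mathcal{H}}-\Omega)\Sigma^{1/2}$ satisfies $\|\Delta_{\mathcal{H}}\|_{F}\le4a$ and $\|\Delta_{\mathcal{H}}+\Pi_{\mathcal{H}}E\|_{F}\le32a^{2}$.
\end{lemma}
\begin{proof}
By \eqref{expand}, $\Delta_{\mathcal{H}}$ minimizes $\Phi(\Delta)+\langle\Delta,E\rangle$ over $T_{\mathcal{H}}$. This function is zero at the origin, and by \eqref{phi} it is positive when $\|\Delta\|_{F}>4a$. At the minimizer, $\Delta+\Pi_{\mathcal{H}}E=\Pi_{\mathcal{H}}[\Delta^{2}(I+\Delta)^{-1}]$. The right side has norm at most $2\|\Delta\|_{F}^{2}$.
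\end{proof}

\proofof{Theorem \ref{thm:l0}}
\begin{proof}
Constants may depend on $d$. The objective separates over $k$, so it suffices to treat one subpopulation with error probability $Cp^{-2}$. The selected graph does not change when variables are rescaled. We may thus assume $\omega_{jj}=1$, so that $\Omega\preceq(d+1)I$. Let $n\ge C_{1}(p/\kappa+\kappa^{-2}\log p)$ with $C_{1}$ large, and assume $\Sigma/2\preceq S\preceq2\Sigma$. Write $\lambda=c\kappa^{2}$ for the price of an edge.

Let $\cE'\ne\cE$ have at most $dp/2$ edges. Put $s=|\cE'\setminus\cE|$, $s'=|\cE\setminus\cE'|$ and $r=s+s'$. We must show that
\begin{align}\label{goal}
L_{\cE'}-L_{\cE}+\lambda(s-s')>0
\end{align}
for all such $\cE'$ at once. Let $c_{1}$ be a small constant.

\emph{Case 1: $r\log p\le c_{1}n$.} Let $\mathcal{H}=\cE\cup\cE'$. Let $Y$ be the symmetric matrix with entries $\mathrm{sgn}(\omega_{ij})$ on $\cE\setminus\cE'$ and zeros elsewhere, and put $\tilde Y=\Omega^{1/2}Y\Omega^{1/2}$. Then $\|Y\|_{\mathrm{op}}\le d$ and $\|\tilde Y\|_{F}^{2}\le Cs'$. There are at most $p^{2r}$ sets $\cE'$ for each $r$. By \eqref{conc} and a union bound, with probability at least $1-Cp^{-2}$ all of them satisfy
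\begin{align*}
\|\Pi_{\cE}E\|_{F}^{2}\le\frac{Cp}{n},\quad
\|(\Pi_{\mathcal{H}}-\Pi_{\cE})E\|_{F}^{2}\le\frac{Cr\log p}{n},\quad
\langle\tilde Y,\Pi_{\mathcal{H}}E\rangle^{2}\le\frac{Cs'r\log p}{n}.
\end{align*}
Put $\zeta^{2}=(p/n)^{2}+r\log p/n\le2r\kappa^{2}/C_{1}$. Lemma \ref{lem:local} applies to $\cE$ and $\mathcal{H}$, with $a^{2}\le C\zeta$ in both cases. It gives $\|\Delta_{\mathcal{H}}-\Delta_{\cE}\|_{F}\le C\zeta$ and $|\langle\tilde Y,\Delta_{\mathcal{H}}\rangle|\le C\zeta\sqrt{s'}$. The Hessian of $\Phi$ is bounded on $\{\|\Delta\|_{F}\le1/2\}$. Expanding at the minimizer $\Delta_{\mathcal{H}}$, we get $L_{\cE}-L_{\mathcal{H}}\le C\zeta^{2}$.

Let $\tau=c_{2}\kappa$, with $c_{2}$ small. The matrix $\Omega_{\mathcal{H}}^{-1}+\tau Y$ is positive definite, and it agrees with $S$ on $\cE'$ and on the diagonal. Hence $L_{\cE'}\ge p+\log\det(\Omega_{\mathcal{H}}^{-1}+\tau Y)$, while $L_{\mathcal{H}}=p+\log\det\Omega_{\mathcal{H}}^{-1}$. By \eqref{phi},
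\begin{align*}
L_{\cE'}-L_{\mathcal{H}}\ge\tau\langle\Omega_{\mathcal{H}},Y\rangle-C\tau^{2}s'
\ge2\tau\kappa s'-C\tau\zeta\sqrt{s'}-C\tau^{2}s'\ge c_{2}\kappa^{2}s'-C\zeta^{2}.
\end{align*}
If $c\le c_{2}/2$, the left side of \eqref{goal} is at least $\lambda r-C\zeta^{2}$. This is positive for large $C_{1}$.

\emph{Case 2: $r\log p>c_{1}n$.} Since $r\le dp$, we have $\log n\le C\log p$. We use a mixture form of the Hellinger argument of \citet{barron}. Let $\mathcal{C}$ be the set of positive definite $\Omega'$ supported on $\cE'$ with $\tr(\Sigma\Omega')\le2p$. It is bounded and convex, of dimension $m\le(d+1)p$. It contains $\Omega_{\cE'}$, because $\tr(S\Omega_{\cE'})=p$. Let $\pi$ be the uniform distribution on $\mathcal{C}$. The set $(1-1/n)\Omega_{\cE'}+\mathcal{C}/n$ has $\pi$-measure $n^{-m}$, and $L\le L_{\cE'}+6p/n$ on it. Therefore
\begin{align*}
e^{-n\{L_{\cE'}-L(\Omega)\}/4}\le n^{m}e^{3p/2}\int e^{-n\{L(\Omega')-L(\Omega)\}/4}\,d\pi(\Omega').
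\end{align*}
The integrand has expectation $e^{-n\Psi(\Omega')/4}$, where, in terms of the eigenvalues $\nu_{i}$ of $\Sigma\Omega'$,
\begin{align*}
\Psi(\Omega')=\sum_{i}\log\frac{(1+\nu_{i})^{2}}{4\nu_{i}}\ge\frac{1}{10}\sum_{i}\min\{(\nu_{i}-1)^{2},1\}.
\end{align*}
There are at most $p^{dp}$ sets $\cE'$, and $L_{\cE}\le L(\Omega)$. By Markov's inequality, with probability at least $1-p^{-2}$ all of them satisfy
\begin{align}\label{far}
L_{\cE'}-L_{\cE}\ge\inf_{\mathcal{C}}\Psi-Cp\log p/n.
\end{align}

Suppose that $s\le2s'$. The set $\cE\setminus\cE'$ contains a matching of size $h\ge s'/(2d)$. At most $2dh+s\le6dh$ edges of $\cE\cup\cE'$ join distinct members of the matching. By Tur\'an's theorem, there are at least $h/(12d+1)$ members no two of which are joined. On their endpoints, $\Omega'-\Omega$ is block diagonal with $2\times2$ blocks, each having a singular value at least $\kappa$. Hence at least $h/(12d+1)$ of the numbers $|\nu_{i}-1|$ are at least $\kappa/(d+1)$. This gives $\inf_{\mathcal{C}}\Psi\ge c_{3}\kappa^{2}s'$. If instead $s>2s'$, then $s-s'\ge r/3$.

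Take $c\le c_{3}/2$. In either situation, \eqref{far} shows that the left side of \eqref{goal} is at least $\lambda r/3-Cp\log p/n$. Finally,
\begin{align*}
\lambda r\ge\frac{cc_{1}\kappa^{2}n}{\log p}\ge\frac{cc_{1}C_{1}^{2}p^{2}}{n\log p},
\end{align*}
so \eqref{goal} holds for large $C_{1}$.
\end{proof}

\proofof{Theorem \ref{thm:jgl}}
\begin{proof}
1. We may assume that $p$ is large. Let each subpopulation consist of one block with $p/32\le t\le p/16$, one weak pair, and at least $p/2$ isolated standard Gaussian variables. Given the observations of one isolated variable, its sample covariances with the others are independent Gaussians. Hence, with probability at least $1-C/p$, some pair $e_{*}$ of isolated variables has $|S_{e_{*}}^{(1)}|\ge c\ve$. We work on this event and on those of \eqref{eps} and Proposition \ref{prop:key}.

Suppose that a minimizer recovers the graph, and let $e\notin\cE$. Inserting $\pm x$ at $e$ in one subpopulation raises the penalty by $2\lambda\sqrt x$. If $\lambda^{2/3}\le x_{0}$, part 2 of Lemma \ref{lem:opt} with $x=\lambda^{2/3}$ gives $|(\hS^{(k)}-S^{(k)})_{e}|\le C\lambda^{2/3}$ for every $k$. Since $\hS_{e_{*}}^{(1)}=0$, this also gives $\ve\le C\lambda^{2/3}$. If $\lambda^{2/3}>x_{0}$, then $\ve\le K\kappa\le C\lambda^{2/3}$ trivially. Combining these facts with part 3 of the lemma, we find a $k$ for which Proposition \ref{prop:key} applies with
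\begin{align}\label{thetajgl}
\ve\le\theta\le C\min(K\kappa,\lambda^{2/3}).
\end{align}

Put $z_{j}=\sum_{l=1}^{K}|\hat\omega_{y_{j}a_{j}}^{(l)}|$. The entry $\hat\omega^{(k)}_{y_{j}a_{j}}$ is nonzero, so stationarity gives
\begin{align*}
\big|(\hS^{(k)}-S^{(k)})_{y_{j}a_{j}}\big|=\frac{\lambda}{2\sqrt{z_{j}}}.
\end{align*}
In each subpopulation, summing part 1 of Lemma \ref{lem:opt} over all entries gives $\tr(S\hO)\le p$. Also $\Sigma\succeq cI$. The absolute entries of $\hO$ sum to at most $6\,\tr\hO$, because $\hO$ is positive definite and has degree at most five. Thus $(c-6\ve)\tr\hO\le p$, and so $\sum_{j}z_{j}\le CKp$. By Jensen's inequality, the second term of \eqref{key} is at least $c\lambda\sqrt{p/K}$.

Now \eqref{key} and \eqref{thetajgl} give $\lambda^{2/3}\le CK/p$, and therefore $\ve\le CK/p$. This is impossible when $n\le cK^{-2}p^{2}\log p$ with $c$ small.

2. Constants may depend on $(d,\kappa,B,K)$. Let $\lambda=c_{0}p^{-3/2}$, and take $n$ so large that $\ve\le c_{0}/p$. The constants below do not depend on the small number $c_{0}$. In each subpopulation let $\tilde\Omega=\Omega_{\cE}$, with inverse $\tilde\Sigma$. By \eqref{conc} and Lemma \ref{lem:local},
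\begin{align*}
\tilde\Sigma-\Sigma=\Sigma^{1/2}(\Pi_{\cE}E+Z)\Sigma^{1/2},\qquad\|Z\|_{F}\le Cp/n\le C\ve.
\end{align*}
Each entry of $\Sigma^{1/2}(\Pi_{\cE}E)\Sigma^{1/2}$ is the inner product of $E$ with a fixed matrix of Frobenius norm at most $B$. Applying \eqref{conc} again, with probability at least $1-C/p$ we have $\|\tilde\Sigma-S\|_{\infty}\le C\ve$ in all subpopulations. On the same event, $\Omega/2\preceq\tilde\Omega\preceq2\Omega$ and $|\tilde\omega_{e}|\ge\kappa/(2B)$ for $e\in\cE$.

Write a minimizer as $\tilde\Omega^{(k)}+D^{(k)}$. Put
\begin{align*}
N^{2}=\sum_{k}\big\|(\tilde\Sigma^{(k)})^{1/2}D^{(k)}(\tilde\Sigma^{(k)})^{1/2}\big\|_{F}^{2},\qquad z_{e}=\sum_{k}|D_{e}^{(k)}|,
\end{align*}
so that $\sum_{e}z_{e}^{2}\le CN^{2}$. Comparing the minimizer with $(\tilde\Omega^{(k)})$ and using \eqref{expand} and \eqref{phi}, we get
\begin{align*}
\tfrac14\min(N^{2},N)\le\sum_{e\notin\cE}\big(C\ve z_{e}-2\lambda\sqrt{z_{e}}\big)+C\lambda\sqrt p\,N.
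\end{align*}
The right side is at most $Cc_{0}N$, so $N\le1$. For any $\beta>0$ and $z\ge0$, we have $\beta z^{2}+\lambda\sqrt z\ge\beta^{1/3}\lambda^{2/3}z$. Since $\ve\le c_{0}^{1/3}\lambda^{2/3}$, each summand is therefore at most $Cc_{0}z_{e}^{2}$. It follows that $N\le C\lambda\sqrt p=Cc_{0}/p$.

In particular, no entry in $\cE$ is estimated as zero, and $\|\hS^{(k)}-S^{(k)}\|_{\infty}\le Cc_{0}/p$. At a nonzero entry with $e\notin\cE$, stationarity would give $|(\hS^{(k)}-S^{(k)})_{e}|=\lambda/(2\sqrt{z_{e}})\ge c\sqrt{c_{0}}/p$. This is impossible for small $c_{0}$.
\end{proof}

\proofof{Theorem \ref{thm:sns}}
\begin{proof}
Constants may depend on $(d,\kappa,B,K)$, but not on $\lambda\le1$. Take $n$ so large that $\ve\le\lambda^{6}$, and assume the event in \eqref{eps} for every $k$. The problem separates over the columns $j$. Fix $j$, and let $\theta$ collect the true coefficients $-\omega_{lj}^{(k)}/\omega_{jj}^{(k)}$. At most $dK$ of them are nonzero, and those have size in $[\kappa/B,B]$. The loss is nonnegative. At $\theta$ it is at most $C$, and its gradient has entries of size at most $C\ve$.

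Consider any penalty $\lambda P$ with $P\ge0$ such that, for all $\theta'$,
\begin{align}\label{pen}
P(\theta)\le C,\qquad\|\theta'\|_{1}\le C\{1+P(\theta')^{2}\},\qquad P(\theta)-P(\theta')\le C\|\theta'-\theta\|_{2}.
\end{align}
Let $\hat\theta=\theta+h$ be a minimizer, and put $A=\sum_{k}h^{(k)\intercal}S^{(k)}h^{(k)}$. Comparison with $\theta$ first gives $\lambda P(\hat\theta)\le C$, so $\|h\|_{1}\le C\lambda^{-2}$. It then gives $A\le C\ve\|h\|_{1}+C\lambda\|h\|_{2}$. Since $\Sigma^{(k)}\succeq cI$, we also have $c\|h\|_{2}^{2}\le A+\ve\|h\|_{1}^{2}$. Hence $\|h\|_{2}\le C\lambda$ and $A\le C\lambda^{2}$. By the Cauchy--Schwarz inequality, the gradient of the loss at $\hat\theta$ has entries of size at most $C(\sqrt A+\ve)\le C\lambda$. For small $\lambda$, no nonzero coefficient is estimated as zero.

The penalty in \eqref{sns} satisfies \eqref{pen}, because $|\sqrt x-\sqrt y|\le|x-y|/\sqrt x$. Suppose that a coefficient outside the true neighborhood is nonzero. Its group has $\ell_{1}$ norm at most $C\lambda$, so stationarity forces a gradient entry of size at least $c\sqrt\lambda$. This is impossible for small $\lambda$.

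The lasso penalty also satisfies \eqref{pen}, so $\|\tilde\theta-\theta\|_{2}\le C\lambda$. The weights $\tau_{lj}$ then lie in $[c,C]$ on the true neighborhood, and are at least $c/\sqrt\lambda$ outside it. Thus the weighted penalty satisfies \eqref{pen}. A false nonzero coefficient would again force a gradient entry of size at least $c\sqrt\lambda$.
\end{proof}

\proofof{Proposition \ref{prop:exists}}
\begin{proof}
By Theorem \ref{thm:sns}, the minimax probability of selecting a wrong graph is at most $C/p$, which we may assume is less than $1/2$. The parameter set is a finite disjoint union of compact sets $\cP_{\cE}$, one for each graph, and the densities are continuous in the parameter. By the minimax theorem \citep{wald}, some minimax rule is a Bayes rule for a prior $\pi$. For every symmetric matrix $S'$, put
\begin{align*}
m_{\cE}(S')=\int_{\cP_{\cE}}(\det\Omega)^{n/2}e^{-n\langle S',\Omega\rangle/2}\,d\pi(\Omega),\qquad
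g(S')=-\frac2n\log\max_{\cE}m_{\cE}(S').
\end{align*}
Each $m_{\cE}(S)$ is analytic in the data. Two of these functions that are not zero cannot be identical, since every rule would then have worst-case error at least $1/2$. So the maximizer $\hat\cE$ is almost surely unique, and it equals the minimax rule.

The function $g$ is concave. Define
\begin{align*}
R(\Omega)=\log\det\Omega+\sup_{S'}\{g(S')-\langle S',\Omega\rangle\}.
\end{align*}
Then $L(\Omega)+R(\Omega)\ge g(S)$, with equality exactly when $\Omega$ is a supergradient of $g$ at $S$. Almost surely $g$ is differentiable at $S$, and its gradient is the posterior mean of $\Omega$ given the graph $\hat\cE$. This matrix is positive definite and supported on $\hat\cE$, so it is the unique minimizer.

It remains to see that its entries on $\hat\cE$ are almost surely nonzero. Otherwise, for some $\cE$ of positive prior mass and some $e\in\cE$, the analytic numerator of the posterior mean of $\omega_{e}$ would vanish for all data. Differentiating it along $S=sxx^{\intercal}$ at $s=0$ gives
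\begin{align*}
\int_{\cP_{\cE}}\omega_{e}\,x^{\intercal}\Omega x\,(\det\Omega)^{n/2}\,d\pi(\Omega)=0\qquad\text{for all }x.
\end{align*}
By polarization, $\int_{\cP_{\cE}}\omega_{e}^{2}(\det\Omega)^{n/2}d\pi(\Omega)=0$, which is a contradiction.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Barron and Cover(1991)]{barron} Barron, A. R. and Cover, T. M. (1991), ``Minimum complexity density estimation,'' \emph{IEEE Transactions on Information Theory}, 37, 1034--1054.
\bibitem[Cai et al.(2011)]{clime} Cai, T., Liu, W., and Luo, X. (2011), ``A constrained $\ell_1$ minimization approach to sparse precision matrix estimation,'' \emph{Journal of the American Statistical Association}, 106, 594--607.
\bibitem[Danaher et al.(2014)]{danaher} Danaher, P., Wang, P., and Witten, D. M. (2014), ``The joint graphical lasso for inverse covariance estimation across multiple classes,'' \emph{Journal of the Royal Statistical Society, Series B}, 76, 373--397.
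\bibitem[Dempster(1972)]{dempster} Dempster, A. P. (1972), ``Covariance selection,'' \emph{Biometrics}, 28, 157--175.
\bibitem[Fan et al.(2014)]{fxz} Fan, J., Xue, L., and Zou, H. (2014), ``Strong oracle optimality of folded concave penalized estimation,'' \emph{The Annals of Statistics}, 42, 819--849.
\bibitem[Foygel and Drton(2010)]{foygel} Foygel, R. and Drton, M. (2010), ``Extended Bayesian information criteria for Gaussian graphical models,'' arXiv:1011.6640.
\bibitem[Friedman(2008)]{friedman} Friedman, J. (2008), ``A proof of Alon's second eigenvalue conjecture and related problems,'' \emph{Memoirs of the American Mathematical Society}, 195.
\bibitem[Gribonval(2011)]{gribonval} Gribonval, R. (2011), ``Should penalized least squares regression be interpreted as maximum a posteriori estimation?'' \emph{IEEE Transactions on Signal Processing}, 59, 2405--2410.
\bibitem[Guo et al.(2011)]{guo} Guo, J., Levina, E., Michailidis, G., and Zhu, J. (2011), ``Joint estimation of multiple graphical models,'' \emph{Biometrika}, 98, 1--15.
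\bibitem[Hein\"avaara et al.(2016)]{heinavaara} Hein\"avaara, O., Lepp\"a-aho, J., Corander, J., and Honkela, A. (2016), ``On the inconsistency of $\ell_1$-penalised sparse precision matrix estimation,'' arXiv:1603.02532.
\bibitem[Jog and Loh(2015)]{jog} Jog, V. and Loh, P.-L. (2015), ``On model misspecification and KL separation for Gaussian graphical models,'' arXiv:1501.02320.
\bibitem[Kelner et al.(2019)]{kelner} Kelner, J., Koehler, F., Meka, R., and Moitra, A. (2019), ``Learning some popular Gaussian graphical models without condition number bounds,'' arXiv:1905.01282.
\bibitem[Lam and Fan(2009)]{lamfan} Lam, C. and Fan, J. (2009), ``Sparsistency and rates of convergence in large covariance matrix estimation,'' \emph{The Annals of Statistics}, 37, 4254--4278.
\bibitem[Loh and Wainwright(2017)]{loh} Loh, P.-L. and Wainwright, M. J. (2017), ``Support recovery without incoherence: A case for nonconvex regularization,'' \emph{The Annals of Statistics}, 45, 2455--2482.
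\bibitem[Meinshausen(2008)]{meinshausen} Meinshausen, N. (2008), ``A note on the Lasso for Gaussian graphical model selection,'' \emph{Statistics \& Probability Letters}, 78, 880--884.
\bibitem[Meinshausen and B\"uhlmann(2006)]{mb} Meinshausen, N. and B\"uhlmann, P. (2006), ``High-dimensional graphs and variable selection with the Lasso,'' \emph{The Annals of Statistics}, 34, 1436--1462.
\bibitem[Misra et al.(2017)]{misra} Misra, S., Vuffray, M., and Lokhov, A. Y. (2017), ``Information theoretic optimal learning of Gaussian graphical models,'' arXiv:1703.04886.
\bibitem[Moysidis and Li(2022)]{ml} Moysidis, I. and Li, B. (2022), ``Simultaneous estimation of graphical models by neighborhood selection,'' arXiv:2206.08120.
\bibitem[Neyman and Scott(1948)]{ns} Neyman, J. and Scott, E. L. (1948), ``Consistent estimates based on partially consistent observations,'' \emph{Econometrica}, 16, 1--32.
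\bibitem[Ravikumar et al.(2011)]{ravikumar} Ravikumar, P., Wainwright, M. J., Raskutti, G., and Yu, B. (2011), ``High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence,'' \emph{Electronic Journal of Statistics}, 5, 935--980.
\bibitem[Vershynin(2018)]{vershynin} Vershynin, R. (2018), \emph{High-Dimensional Probability}, Cambridge University Press.
\bibitem[Wald(1950)]{wald} Wald, A. (1950), \emph{Statistical Decision Functions}, Wiley.
\bibitem[Wang et al.(2010)]{wang} Wang, W., Wainwright, M. J., and Ramchandran, K. (2010), ``Information-theoretic bounds on model selection for Gaussian Markov random fields,'' in \emph{IEEE International Symposium on Information Theory}.
\bibitem[Yuan and Lin(2007)]{yuanlin} Yuan, M. and Lin, Y. (2007), ``Model selection and estimation in the Gaussian graphical model,'' \emph{Biometrika}, 94, 19--35.
\bibitem[Zhang and Zhang(2012)]{zhangzhang} Zhang, C.-H. and Zhang, T. (2012), ``A general theory of concave regularization for high-dimensional sparse estimation problems,'' \emph{Statistical Science}, 27, 576--593.
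\bibitem[Zhang et al.(2017)]{zwj} Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2017), ``Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators,'' \emph{Electronic Journal of Statistics}, 11, 752--799.
\bibitem[Zou and Li(2008)]{zouli} Zou, H. and Li, R. (2008), ``One-step sparse estimates in nonconcave penalized likelihood models,'' \emph{The Annals of Statistics}, 36, 1509--1533.
\end{thebibliography}
\end{document}
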